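\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\QEDB}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hd}[1]{\smallskip\noindent\textbf{#1}}
\begin{document}

\title{Lapped Clients: Limits of Nonconvex FedADMM under Deterministic Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\texttt{FedADMM} is a primal-dual method for Federated Learning (FL). It was claimed to converge whenever every client participates infinitely often, with a penalty that does not depend on the number of clients. We disprove this claim and determine what can replace it. We consider $m$ clients with $L$-smooth losses whose average is bounded below, exact local solves, the server step size of the original analysis, and a penalty $\rho\ge3L$. Let $\kappa=mL/(\rho+L)$, and fix a schedule in which every client participates infinitely often. For non-integer $\kappa$, the gradient tends to zero on all such problems if and only if no nonempty group of fewer than $\kappa$ clients stays absent while all the others complete arbitrarily many sweeps. For $\kappa>2$, two stragglers can keep the gradient bounded away from zero forever. When every client appears in any $\tau$ consecutive rounds, we find the worst-case number of rounds to reach a small squared gradient norm $\varepsilon$, up to constants, for every penalty with $\kappa$ bounded away from $2$. With the best penalty it is $\Theta(\tau\min\{\sqrt\tau,m\}L\Delta/\varepsilon)$, where $\Delta$ is the initial Lagrangian gap. The previous upper bound was quadratic in $\tau$.
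\end{abstract}

\section{Introduction}
An FL server has little control over which devices are available. Some clients report in almost every round, while others appear once a day or less. It is therefore important to know which patterns of participation an algorithm tolerates, and at what cost in communication.

Gong, Li and Freris \cite{gong} proposed \texttt{FedADMM}, in which each client stores a local model and a dual variable. Their Theorem 1 treats smooth nonconvex losses and a penalty $\rho>(1+\sqrt5)L$. It gives a complexity of $\mathcal O(1/(p_{\min}\varepsilon))$ when every client is selected with probability at least $p_{\min}$ in every round. Their list of contributions and their Remark 2 go further. They assert that infinitely often participation is enough, or $\sum_tp_i^t=\infty$ for time-varying probabilities, and that $\rho$ can be chosen without knowing the size of the system.

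The assertion is plausible, because with exact local solves the augmented Lagrangian never increases, whichever clients are active. However, an absent client influences the server only through a quadratic of curvature $\rho$, while each active client may contribute curvature $-L$. Thus $k$ absent clients can be overpowered when $k\rho<(m-k)L$, that is, when $k$ is smaller than
\begin{equation}
\kappa:=\frac{mL}{\rho+L}.\label{kappa}
\end{equation}
The server can then travel far away at almost no cost in the Lagrangian, and come back before the absent clients return. We show that this effect decides both convergence and its rate.

\noindent\textbf{Contributions}:

All results concern $L$-smooth losses with a lower bounded average, exact local solves, the server step size analyzed in \cite{gong}, and $\rho\ge3L$.
\begin{itemize}
\item For non-integer $\kappa$, we give a necessary and sufficient condition on an \emph{individual} schedule, in which every client appears infinitely often, for the gradient to vanish on all problems. Every schedule that violates the condition has a counterexample in $\R^2$.
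\item For participation once in every $\tau$ rounds and small $\varepsilon$, we prove matching upper and lower bounds on the number of rounds whenever $\kappa$ is bounded away from $2$. The dependence on $\tau$ is quadratic for a fixed penalty with $\kappa>2$. For the best penalty it is $\tau\min\{\sqrt\tau,m\}$.
\item For $\kappa>2$, we construct runs in $\R^3$ in which no iterate is close to stationary, although all but two clients are active in every round and those two return every $\mathcal O(\sqrt t\log t)$ rounds. This disproves Remark 2 of \cite{gong}.
\end{itemize}

\section{Related work}
Hong, Luo and Razaviyayn \cite{hong} proved that nonconvex consensus ADMM converges under random selection with probabilities bounded below, and under selection with bounded gaps. Our Lemma 1 is a form of their descent argument; see also \cite{themelis}. Rates under random selection appear in \cite{gong,feddr,wang}, and \cite{wang} identifies \texttt{FedADMM} with the Douglas--Rachford method \texttt{FedDR} of \cite{feddr}.

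The closest quantitative result is due to Zhou and Li \cite[Theorem 4.3]{zhou}. With exact solves and one local update per round, it gives $\mathcal O(\tau^2\rho\Delta/\varepsilon)$ rounds for $\rho\ge3L$ and gaps of at most $\tau$. A recent inertial variant \cite{inertial} also assumes bounded gaps. We are not aware of a matching lower bound, or of a characterization of the admissible schedules.

For convex losses, Mishchenko, Iutzeler and Malick \cite{dave} analyze a related averaging method under unbounded delays by counting epochs, which resemble our sweeps. Lemma 2(ii) is a contraction argument in the tradition of totally asynchronous methods \cite{bt}. The condition $\sum_j1/\tau_j=\infty$ on sweep lengths goes back to Tseng and Bertsekas \cite{tb}. Powell \cite{powell} showed that coordinate minimization can cycle near a level set without approaching a stationary point, and our examples share this feature. Building a function around prescribed iterates, as in Lemma 4, is also a standard technique \cite{cgt}.

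\section{Algorithm}
The goal is to minimize $f=\frac1m\sum_{i=1}^mf_i$ over $\R^d$, where $m\ge2$ and client $i$ holds $f_i$.

\subsection{\texttt{FedADMM} under a Schedule}
A \emph{schedule} is a sequence of sets $S^t\subseteq[m]$, $t\ge0$. In round $t$, each client $i\in S^t$ computes the minimizer $w_i^{t+1}$ of
\[
f_i(w)+\langle y_i^t,w-\theta^t\rangle+\tfrac\rho2\|w-\theta^t\|^2
\]
and sets $y_i^{t+1}=y_i^t+\rho(w_i^{t+1}-\theta^t)$. The other clients keep their variables. With the server step size $|S^t|/m$ of \cite[Theorem 1]{gong}, the server model is $\theta^t=\frac1m\sum_i(w_i^t+y_i^t/\rho)$.

As in \cite{zhou}, we start from arbitrary models $w_i^0$ and from $y_i^0=-\nabla f_i(w_i^0)$. Write $g_i^t=\nabla f_i(w_i^t)$. Then $y_i^t=-g_i^t$ at all times, and the method becomes
\begin{align}
w_i^{t+1}+\tfrac1\rho g_i^{t+1}&=\theta^t+\tfrac1\rho g_i^t\qquad(i\in S^t),\label{client}\\
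\theta^t&=\tfrac1m\textstyle\sum_i\big(w_i^t-\tfrac1\rho g_i^t\big).\label{server}
\end{align}
For $L$-smooth losses and $\rho>L$, equation (\ref{client}) has a unique solution. The point $\theta^t$ minimizes
\[
M^t(x)=\tfrac1m\sum_i\Big(f_i(w_i^t)+\langle g_i^t,x-w_i^t\rangle+\tfrac\rho2\|x-w_i^t\|^2\Big),
\]
and $\ell^t:=M^t(\theta^t)$ is the augmented Lagrangian divided by $m$.

A client is \emph{active} in an interval of rounds if it is selected in at least one of them, and \emph{absent} otherwise. An \emph{$A$-sweep} is an interval whose set of active clients is exactly $A$. A \emph{full sweep} is an $[m]$-sweep. A schedule is \emph{fair} if every client is selected infinitely often. It is \emph{$\tau$-cyclic} if any $\tau$ consecutive rounds form a full sweep.

\hd{Definition}. A nonempty set $B\subsetneq[m]$ is \emph{lapped} if, for every $n$, some interval splits into $n$ consecutive $([m]\setminus B)$-sweeps.

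\smallskip
We also use \emph{alternating schedules}. Fix disjoint groups $B_0,B_1$ of $k$ stragglers each, and divide time into \emph{legs} of $n_1,n_2,\dots$ rounds. Group $B_{j\bmod2}$ is selected in the last round of leg $j$, and stragglers are selected at no other time. All other clients are selected in every round.

\subsection{Connections with Existing Work}
In our setting, the optimality measure of \cite{gong} equals $V^t=(1+\rho^2)\sum_i\|w_i^t-\theta^t\|^2$. By (\ref{server}),
\begin{equation}
\|\nabla f(\theta^t)\|\le\tfrac{\rho+L}m\textstyle\sum_i\|w_i^t-\theta^t\|,\label{gradV}
\end{equation}
so our lower bounds on the gradient also bound $V^t$ from below. Exact solves pass the accuracy test of \cite{gong} for every tolerance.

The initialization in \cite{gong} is $w_i=\theta$ and $y_i=0$. Every example below can be reached from it in one round of full participation. Put $x=\frac1m\sum_i(w_i^0+g_i^0/\rho)$ and $c_i=\rho(x-w_i^0)-g_i^0$, and add $\langle c_i,\cdot\rangle$ to $f_i$. Since $\sum_ic_i=0$, this changes neither $f$, nor $M^t$, nor the iterates of (\ref{client})--(\ref{server}). For the new losses, a full round from $w_i=\theta=x$ and $y_i=0$ produces exactly the models $w_i^0$.

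\section{Analysis}
We use the two assumptions of \cite{gong}.

\hd{Assumption 1}. Each $f_i$ is $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz.

\hd{Assumption 2}. $f^\star:=\inf f>-\infty$.

\smallskip
An \emph{instance} consists of such losses, in any dimension, together with initial models. Its \emph{gap} is $\ell^0-f^\star$.

\hd{Theorem 1}. Let $\rho\ge3L$ and fix a fair schedule.
\begin{itemize}
\item[(a)] If no set $B$ with $|B|\le\kappa$ is lapped, then $V^t\to0$ and $\nabla f(\theta^t)\to0$ on every instance.
\item[(b)] If some set $B$ with $|B|<\kappa$ is lapped, then there is an instance in $\R^2$ with $\limsup_t\|\nabla f(\theta^t)\|>0$.
\end{itemize}

\hd{Remark 1}: For non-integer $\kappa$ the two cases are complementary. In particular, within the range $\rho\ge3L$, fairness alone suffices if $\rho>(m-1)L$ and does not suffice if $\rho<(m-1)L$.

\smallskip
Let $T_\rho$ be the supremum of $\min\{t:\|\nabla f(\theta^t)\|^2\le\varepsilon\}$ over all $\tau$-cyclic schedules and all instances with gap at most $\Delta$.

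\hd{Theorem 2}. Let $\rho\ge3L$ and $|\kappa-2|\ge\vartheta>0$. For $\varepsilon\le cL\Delta$,
\[
T_\rho=\begin{cases}
\Theta\big(\tau\rho\,\Delta/\varepsilon\big),&\kappa<2,\\[2pt]
\Theta\big((\tau\rho+\tau^2L^2/\rho)\,\Delta/\varepsilon\big),&\kappa>2,
\end{cases}
\]
where $c>0$ and the implied constants depend only on $\vartheta$. Moreover, with $c$ and the implied constants absolute,
\begin{equation}
\inf_{\rho\ge3L}T_\rho=\Theta\big(\tau\min\{\sqrt\tau,m\}\,L\Delta/\varepsilon\big).\label{best}
\end{equation}
The lower bounds hold for periodic schedules and $d\le3$.

\begin{table}[t]
\caption{Rounds to reach $\|\nabla f\|^2\le\varepsilon$ for small $\varepsilon$, with exact solves, $L=\Delta=1$ and $\rho\ge3$. The first row is in expectation.}
\centering
\begin{tabular}{lll}
\hline\hline
Participation&Penalty&Rounds\\\hline
random, $p_{\min}=1/\tau$ \cite{gong,feddr}&$\rho=4$&$\mathcal O(\tau/\varepsilon)$\\
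$\tau$-cyclic \cite{zhou}&any&$\mathcal O(\tau^2\rho/\varepsilon)$\\
$\tau$-cyclic, Theorem 2&$\kappa\ge3$&$\Theta((\tau\rho+\tau^2/\rho)/\varepsilon)$\\
$\tau$-cyclic, Theorem 2&$\kappa\le1$&$\Theta(\tau\rho/\varepsilon)$\\
$\tau$-cyclic, Theorem 2&best&$\Theta(\tau\min\{\sqrt\tau,m\}/\varepsilon)$\\\hline
\end{tabular}
\label{tab}
\end{table}

\hd{Remark 2}: Table \ref{tab} compares the bounds. The factor $\tau^2$ of \cite{zhou} is tight for $\rho=3L$ and $m\ge12$. Their bound worsens as $\rho$ grows, whereas the true complexity can improve until $\rho$ is of order $L\min\{\sqrt\tau,m\}$. A server that collects gradients at a fixed point for $\tau$ rounds, and then takes a gradient step, needs $\mathcal O(\tau L\Delta/\varepsilon)$ rounds. Even the best penalty loses a factor $\min\{\sqrt\tau,m\}$ against this bound.

\smallskip
Theorem 1 concerns the whole sequence. The last result asks whether even a subsequence approaches stationarity.

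\hd{Theorem 3}. Let $\rho\ge3L$.
\begin{itemize}
\item[(a)] Suppose the schedule contains infinitely many disjoint full sweeps, of lengths $\tau_j$. If $\kappa<2$ or $\sum_j1/\tau_j=\infty$, then $\liminf_t\|\nabla f(\theta^t)\|=0$ on every instance.
\item[(b)] If $\kappa>2$, there is $n_0=n_0(m,\rho/L)$ with the following property. Every alternating schedule with $k=1$, $n_j\ge n_0$ and $\sum_j1/n_j<\infty$ has an instance in $\R^3$ with $\inf_t\|\nabla f(\theta^t)\|>0$. Its iterates are bounded if $\sum_jn_j^{-1/2}<\infty$.
\end{itemize}

\hd{Remark 3}: Summability in (b) is necessary. Leg $j$ and the round before it form a full sweep of length $n_j+1$, and these sweeps are disjoint for $j$ of equal parity. So (a) applies when $\sum_j1/n_j=\infty$.

\section{Examples}
\noindent\textbf{Infinitely Often Participation}. Take $\rho=4L$, which \cite{gong} allows, and any $m\ge11$. Let $n_j=n_0+\lceil j\log^2j\rceil$. The two stragglers have gaps $\mathcal O(\sqrt t\log t)$ around round $t$, yet on the instance of Theorem 3(b), $V^t$ stays bounded away from zero. Now reverse each selection decision independently, with positive probabilities whose total is $0.01$. Then $0<p_i^t<1$ and $\sum_tp_i^t=\infty$ for every client, and the same failure occurs with probability at least $0.99$.

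\hd{Cohorts}. Suppose the clients form $N$ equal cohorts, such as time zones, whose members always participate together. Every lapped set is then a union of cohorts. By Theorem 1(a), all fair schedules converge when $\rho\ge3L$ and $\rho>(N-1)L$, regardless of $m$ and of the gaps.

\hd{Uniform Sampling}. Sample $S$ clients uniformly and independently in each round, with $1\le S<m$. Almost surely every singleton is lapped. For $\kappa>1$, almost every realized schedule therefore has a bad instance. This is consistent with \cite{gong,hong}, where the instance is fixed before the schedule is drawn.

\section{Conclusion}
Descent of the augmented Lagrangian does not make \texttt{FedADMM} indifferent to participation. Under our assumptions, convergence depends on whether a group of fewer than $\kappa$ clients is lapped, and the same mechanism determines the cost of bounded gaps. We have not decided the case where the smallest lapped set has exactly $\kappa$ members, nor the sharp complexity as $\kappa\to2$. The positive results are proved for exact local solves only.

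\section{Full proof}
Dividing the losses by $\rho$, we assume $\rho=1$. The losses are then $\lambda$-smooth with $\lambda=L/\rho\le\frac13$, and $\kappa=m\lambda/(1+\lambda)$. The ratio $\Delta/\varepsilon$ in these units is $\rho\Delta/\varepsilon$ in the original ones.

Put $\delta_i^t=w_i^{t+1}-w_i^t$ and $h_i^t=g_i^{t+1}-g_i^t$, so $\|h_i^t\|\le\lambda\|\delta_i^t\|$. For $i\in S^t$, (\ref{client}) says
\begin{equation}
\theta^t-w_i^t=\delta_i^t+h_i^t,\qquad\theta^t-w_i^{t+1}=h_i^t.\label{step}
\end{equation}
The \emph{times} of an interval of rounds $I=[t_0,t_1)$ are $t_0,\dots,t_1$. Let $D(I)$ be the diameter of $\{\theta^{t_0},\dots,\theta^{t_1}\}$, and let
\[
E(I)=\tfrac1m\textstyle\sum_{t\in I}\sum_i\|\delta_i^t\|^2.
\]

\subsection{Upper Bounds}
\noindent\textbf{Lemma 1}. We have $\ell^t\ge f(\theta^t)$. For all $x$ on the segment $[\theta^t,\theta^{t+1}]$, we have $M^{t+1}(x)\le\ell^t-\frac29E(\{t\})$. Hence
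\begin{equation}
E([t_0,t_1))\le\tfrac92(\ell^{t_0}-\ell^{t_1}).\label{energy}
\end{equation}
\textit{Proof}: By smoothness, the $i$-th summand of $M^t$ is at least $f_i$. For $i\in S^t$, (\ref{step}) shows that the update lowers the value of this summand at $\theta^t$ by
\[
f_i(w_i^t)-f_i(w_i^{t+1})+\langle g_i^{t+1},\delta_i^t\rangle+\tfrac12\|\delta_i^t\|^2-\|h_i^t\|^2.
\]
This is at least $(\frac12-\frac\lambda2-\lambda^2)\|\delta_i^t\|^2\ge\frac29\|\delta_i^t\|^2$. The bound extends along the segment because $\theta^{t+1}$ minimizes the convex function $M^{t+1}$. \QEDB

\hd{Lemma 2}. Write $D=D(I)$, $E=E(I)$ and $\bar g^t=\frac1m\sum_ig_i^t$.
\begin{itemize}
\item[(i)] $D\le\frac43\sqrt{|I|E}$.
\item[(ii)] If $k>\kappa$ clients are absent in $I$, then $D\le\frac{8m}{3(k-\kappa)}\sqrt E$.
\item[(iii)] Let $I$ be a full sweep. For each unit vector $v$, some time $t$ of $I$ has $\langle v,\bar g^t\rangle\le\frac43\sqrt E$. Every time $s$ of $I$ has $\|\nabla f(\theta^s)\|\le\lambda D+2\sqrt E$.
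\end{itemize}
\textit{Proof}: Part (i) follows from $\theta^{t+1}-\theta^t=\frac1m\sum_i(\delta_i^t-h_i^t)$ and the Cauchy--Schwarz inequality.

Let $e_i=\max_{t\in I}\|\delta_i^t\|$, so that $\frac1m\sum_ie_i\le\sqrt E$. Let $i$ be active in $I$ and let $t$ be a time of $I$. Then $w_i^t\in\{w_i^r,w_i^{r+1}\}$, where $r\in I$ is the next or the previous selection of $i$. By (\ref{step}),
\begin{equation}
\|w_i^t-\theta^r\|\le\tfrac43e_i.\label{anchor}
\end{equation}
So the model of an active client varies by at most $D+\frac83e_i$ during $I$, and (\ref{server}) gives
\[
D\le(1+\lambda)\big(\tfrac{m-k}mD+\tfrac83\sqrt E\big).
\]
Since $1-(1+\lambda)\frac{m-k}m=(1+\lambda)\frac{k-\kappa}m$, part (ii) follows.

For (iii), let $t$ maximize $\langle v,\theta^t\rangle$ over the times of $I$. Then (\ref{anchor}) gives $\langle v,w_i^t-\theta^t\rangle\le\frac43e_i$ for all $i$. By (\ref{server}), the average of the left side is $\langle v,\bar g^t\rangle$. Also by (\ref{anchor}), $\|\nabla f(\theta^s)-\bar g^t\|\le\lambda(D+\frac43\sqrt E)$. Taking $v$ along $\nabla f(\theta^s)$ completes the proof. \QEDB

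\hd{Lemma 3}. Let $B\subsetneq[m]$, possibly empty, and suppose that no $B'\supsetneq B$ with $|B'|\le\kappa$ is lapped. There is a constant $K$, independent of the losses and the initial models, such that every $([m]\setminus B)$-sweep $I=[t_0,t_1)$ satisfies
\[
\max_{i\notin B}\|w_i^{t_1}-\theta^{t_1}\|\le K\sqrt{E(I)}.
\]
\textit{Proof}: We first show $D(J)=\mathcal O(\sqrt{E(J)})$ for all intervals $J$ whose absent set $B'$ strictly contains $B$. We use induction on the number of active clients. If $|B'|>\kappa$, apply Lemma 2(ii). Otherwise $B'$ is not lapped, so there is a bound $N$ on the number of consecutive $([m]\setminus B')$-sweeps. Cut $J$ greedily into shortest such sweeps and a remainder, and separate the last round of each sweep. This leaves at most $N$ single rounds and at most $N+1$ intervals with fewer active clients. Lemma 2(i) and the induction hypothesis bound their diameters.

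Now let $r$ be the last selection of $i\notin B$ in $I$. Then
\[
\|w_i^{t_1}-\theta^{t_1}\|\le\|h_i^r\|+D(\{r\})+D([r+1,t_1)),
\]
and all of $B\cup\{i\}$ is absent in the last interval. \QEDB

\hd{Proof of Theorem 1(a)}. By fairness, every large $t$ is the final time of a full sweep whose starting time tends to infinity with $t$. By (\ref{energy}) and Assumption 2, $E$ tends to zero on these sweeps. Apply Lemma 3 with $B=\emptyset$, and then (\ref{gradV}). \QEDB

\hd{Proof of Theorem 3(a) and the upper bounds of Theorem 2}. By Lemma 2(i), (iii) and (\ref{energy}), every full sweep $I=[t_0,t_1)$ has a time $t$ with
\begin{equation}
\|\nabla f(\theta^t)\|^2\le C(1+\lambda^2|I|)(\ell^{t_0}-\ell^{t_1}),\label{sweep}
\end{equation}
where $C$ is absolute.

If $\kappa<2$, pass to an inclusion-minimal full sweep $J\subseteq I$. Unless $J$ is a single round, one client is selected only in its first round and another only in its last. Both are absent in between, so Lemma 2(i), (ii) give
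\[
D(J)\le\big(\tfrac83+\tfrac{8m}{3(2-\kappa)}\big)\sqrt{E(J)}.
\]
Since $\lambda m=(1+\lambda)\kappa<3$, (\ref{sweep}) then holds with $(2-\kappa)^{-2}$ in place of $1+\lambda^2|I|$.

Over disjoint sweeps, the decreases $\ell^{t_0}-\ell^{t_1}$ sum to at most the gap. This proves Theorem 3(a). Consecutive sweeps of length $\tau$ give $T_\rho\le\tau\lceil C(1+\lambda^2\tau)\Delta/\varepsilon\rceil$ for every $\kappa$, and $T_\rho\le\tau\lceil C(2-\kappa)^{-2}\Delta/\varepsilon\rceil$ for $\kappa<2$. For (\ref{best}), use the first bound with $\rho=3L\sqrt\tau$ or the second with $\rho=3mL$. \QEDB

\subsection{Lower Bounds for Alternating Schedules}
Both main constructions split the clients into sets $A$ and $B$ with $1\le|B|<\kappa$. They use $f_i=F$ on $A$ and $f_i=0$ on $B$. Put
\[
\mu=|B|/|A|<\lambda,\qquad\alpha=|A|/m=1/(1+\mu).
\]
Then $f=\alpha F$, and a selected client of $B$ copies $\theta^t$. If $p^t$ is the mean model of $B$, then
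\begin{equation}
\theta^t=\tfrac1m\textstyle\sum_{i\in A}(w_i^t-g_i^t)+\alpha\mu p^t.\label{split}
\end{equation}
Define $Q:\R\to[-4\mu,0]$ by $Q(0)=0$ and
\[
Q'(x)=-\mu\max\{0,\min\{x,4-x\}\}.
\]
On $[0,2]$ it equals $-\mu x^2/2$, which exactly cancels the curvature contributed by $B$.

\hd{Lemma 4}. There are absolute constants $C_0,C_1$ with the following property. Consider an alternating schedule with $B=B_0\cup B_1$ and $2k<\kappa$, and put $\nu=\min\{\mu,\lambda-\mu\}$. Let $a_j\in(0,1]$ satisfy
\[
\tfrac9{10}\le\tfrac{a_{j+1}}{a_j}\le\tfrac{10}9,\qquad\textstyle\sum_ja_j^2<\infty,\qquad\nu n_ja_j^2\ge C_0.
\]
Then some instance in $\R^3$ with gap at most $C_1\mu(1+\sum_ja_j^2)$ has $\|\nabla f(\theta^t)\|\ge\mu/2$ for all $t$. Its iterates are bounded if $\sum_ja_j<\infty$.

\noindent\textit{Proof}: Write points as $(z,b)\in\mathbb C\times\R$. In leg $j$, the coordinate $b$ will advance by $a_j$ and steer $z$ halfway around the unit circle. All clients of $A$ share a model $w^t$. Writing $\nabla F(w^t)=\mu(\psi^t-w^t)$, equations (\ref{client}) and (\ref{split}) become
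\begin{gather}
\theta^t=w^t+\alpha\mu(p^t-\psi^t),\label{th}\\
(1-\mu)(w^{t+1}-w^t)+\mu(\psi^{t+1}-\psi^t)=\alpha\mu(p^t-\psi^t).\label{rec}
\end{gather}
We first solve these equations in each coordinate and then construct $F$. Take $C_0\ge100$, so that $\mu n_j\ge100$.

\emph{The coordinate $b$.} In this step $p$ and $\psi$ denote $b$-coordinates, and $b^t$ is that of $w^t$. Put $a_0=a_1$, $\beta_0=0$ and $\beta_j=a_1+\dots+a_j$. Start $A$ at $0$, $B_0$ at $P_0=0$ and $B_1$ at $P_{-1}=-a_0$, with $p^0-\psi^0=a_1$.

Suppose leg $j$ starts at $b=\beta_{j-1}$ with $d_0:=p-\psi\in[a_j/2,3a_j/2]$. Keep $p$ for the value used during this leg, and let $q=1-2\alpha^2\mu\in[\frac58,1)$. For a parameter $s\in[0,d_0]$, set $d_r=\max\{d_0q^r,s\}$ and let $\psi=p-d_r$ after $r$ rounds, $0\le r\le n_j$. By (\ref{rec}), the steps of $b$ must be
\[
v_r=\frac{\alpha\mu d_r-\mu(d_r-d_{r+1})}{1-\mu}.
\]
Since $qd_r\le d_{r+1}\le d_r$,
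\begin{equation}
\alpha^2\mu d_r\le v_r\le\frac{\mu d_r}{1-\mu^2},\qquad0\le d_r-d_{r+1}\le2v_r.\label{slope}
\end{equation}
The last inequality is an equality when $d_{r+1}=qd_r$. Hence the total advance is at most $d_0/2<a_j$ for $s=0$, and at least $n_j\mu d_0>a_j$ for $s=d_0$. By continuity, some $s=s_j$ makes it exactly $a_j$.

Put $\sigma_j=\mu s_j/(1-\mu^2)$. Every step is at least $\sigma_j/2$, so
\[
\sigma_j\le2a_j/n_j\le a_j/150,\qquad s_j\le2a_j/(\mu n_j)\le a_j/50.
\]
The initial steps, with $d_{r+1}=qd_r$, cover at most $3a_j/4$. They are followed by at most one transitional step, of length at most $2\sigma_j$, and then by steps of length exactly $\sigma_j$. These equal steps cover the last fifth of $[\beta_{j-1},\beta_j]$.

By (\ref{th}), the group selected in the last round moves to $P_j=\beta_j-\mu\sigma_j$. The next leg therefore starts with $d_0=s_j+(P_j-P_{j-2})/2$. This is within $a_{j+1}/10$ of $(a_j+a_{j-1})/2$, which lies in $[0.8a_{j+1},1.2a_{j+1}]$. So the induction continues.

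Let $H(0)=0$, and let $H'$ interpolate the values $H'(b^t)=\mu(\psi^t-b^t)$ linearly. By (\ref{slope}), $H$ is $\mu$-smooth. In leg $j$ we have $0\le b^t-p\le2a_j$, so $-4\mu a_j\le H'\le0$ on $[\beta_{j-1},\beta_j]$. Extend $H'$ as a constant for $b<0$, and by zero beyond $\lim_j\beta_j$ if this limit is finite.

\emph{The coordinate $z$.} Start $A$ and $B_0$ at $1$, and $B_1$ at $-1$. Fix a $C^\infty$ function $\phi$ that is $0$ on $(-\infty,\frac56]$ and $1$ on $[\frac{11}{12},\infty)$. For $b\in[\beta_{j-1},\beta_j]$ define
\begin{align*}
\Gamma(b)&=\exp\big(\mathrm i\pi[j-1+\phi((b-\beta_{j-1})/a_j)]\big),\\
U(b)&=(1-\mu^2)\big(\Gamma(b+\sigma_j)-\Gamma(b)\big),\\
Z(b)&=\Gamma(b)+U(b)/(1-\mu),
\end{align*}
and let $U=0$ outside these intervals. For every $t$,
\[
U(b^t)=(1-\mu^2)\big(\Gamma(b^{t+1})-\Gamma(b^t)\big).
\]
Indeed, this is the definition on the equal steps, and both sides vanish on the earlier steps. Hence the $z$-coordinates $w^t=Z(b^t)$, $\psi^t=-U(b^t)/\mu$ and $p^t=0$ satisfy (\ref{rec}), with $\theta_z^t=Z(b^t)+\alpha U(b^t)$. In the last round of leg $j$ we get $\theta^t_z=(-1)^j$, which is where $B_{j\bmod2}$ already is. So the $z$-coordinate of $p^t$ does remain zero.

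\emph{The loss.} Fix a compactly supported $C^\infty$ map $\Pi$ with $\Pi(z)=z$ for $|z|\le2$. Using the real inner product on $\mathbb C$, set
\begin{multline*}
F(z,b)=Q(|z|)+H(b)\\-\langle U(b),\Pi(z)\rangle+\int_0^b\langle U'(x),Z(x)\rangle\,dx,
\end{multline*}
where the integrand is zero outside the intervals above. On $[\beta_{j-1},\beta_j]$, with an absolute constant $C$,
\[
|U^{(r)}|\le C/(n_ja_j^r)\quad(r=0,1,2),\qquad|Z'|\le C/a_j.
\]
Also $U$ vanishes near each $\beta_j$, and $U,U',H'\to0$ as $j\to\infty$. So $\nabla F$ is continuous. For large $C_0$ we have $|U|\le\mu/6$, and the Hessian of the last two terms of $F$ has norm $\mathcal O(1/(n_ja_j^2))\le\nu$. The sum of the first two terms is $\mu$-smooth. Thus $F$ is $\lambda$-smooth.

At $(Z(b),b)$, the gradient of $F$ is $(-\mu Z(b)-U(b),H'(b))$. These are the prescribed values, so by uniqueness in (\ref{client}) our sequences are the run of the algorithm. Since $\big||\theta^t_z|-1\big|\le3\sup|U|\le\frac16$,
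\[
\|\nabla f(\theta^t)\|\ge\alpha\,|\mu\theta_z^t+U(\theta_b^t)|\ge\tfrac34\cdot\tfrac23\mu=\tfrac\mu2.
\]
Finally, $\ell^0\le M^0(w^0)\le2\mu$. Over $[\beta_{j-1},\beta_j]$, the function $H$ varies by at most $4\mu a_j^2$ and the integral by $\mathcal O(1/n_j)=\mathcal O(\mu a_j^2)$. The other two terms of $F$ are $\mathcal O(\mu)$ everywhere. This bounds the gap. \QEDB

\hd{Proof of Theorem 3(b)}. Apply Lemma 4 with $k=1$, $n_0=\lceil C_0/\nu\rceil$ and
\[
a_j=\sqrt{C_0/\nu}\;\max_{l\ge1}\,(0.9)^{|j-l|}n_l^{-1/2}.
\]
Bounding the maximum by a sum gives $\sum_ja_j^2<\infty$. It also gives $\sum_ja_j<\infty$ when $\sum_ln_l^{-1/2}<\infty$. \QEDB

\hd{Proof of the lower bounds of Theorem 2}. We first show $T_\rho=\Omega(\tau\Delta/\varepsilon)$ for every $\kappa$. Put $G=2\sqrt\varepsilon$ and $R=\Delta/(2G)$. Let all losses equal the function on $\R$ whose derivative is $-G$ up to $R$, rises to zero with slope $\lambda$, and then stays zero. Start from $w_i^0=0$. The gap is at most $GR+G^2/(2\lambda)\le\Delta$ when $\varepsilon\le\lambda\Delta/4$.

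Select client $1$ in every round, and all clients in the last round of each block of $\tau$ rounds. Up to $R$, selected clients copy $\theta^t$, which is the mean model plus $G$. Suppose all models are at most $W$ when a block starts. Then $\theta^t\le W+2G$ in every round of the block, by induction, because
\[
\tfrac{m-1}mW+\tfrac1m(W+2G)+G\le W+2G.
\]
So the gradient has norm $G$ for at least $\lfloor\Delta/(16\varepsilon)\rfloor$ blocks.

Now let $\kappa\ge2+\vartheta$ and $k=\max\{1,\lfloor\kappa/4\rfloor\}$. Since $\kappa\le m/4$,
\[
\frac\mu\lambda=\frac{2k}\kappa\cdot\frac{m-\kappa}{m-2k}\in\Big[\frac3{16},\max\Big\{\frac12,\frac2\kappa\Big\}\Big].
\]
Hence $\mu$ and $\nu$ are of order $\lambda$. Put $n=\lfloor\tau/2\rfloor$. If $\nu n<C_0$, then $\lambda^2\tau=\mathcal O(1)$ and the first bound suffices.

Otherwise let $a^2=C_0/(\nu n)$. Apply Lemma 4 with $n_j=n$ and $a_j=a$ for $j\le J$, followed by $a_j=0.9^{j-J}a$ and sufficiently long legs. The first $J$ legs agree with the periodic alternating schedule with legs of length $n$, which is $\tau$-cyclic. Replace $F$ by $R^2F(\cdot/R)$, now with $R=4\sqrt\varepsilon/\mu$, and scale the initial models by $R$. The gradient norms become at least $2\sqrt\varepsilon$, and the gap is at most $C_2(\varepsilon/\mu)(1+Ja^2)$ for an absolute $C_2$. For $\varepsilon\le\mu\Delta/(2C_2)$, we may take $J=\lfloor\mu\Delta/(2C_2\varepsilon a^2)\rfloor\ge1$. Then
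\[
T_\rho\ge Jn=\Omega(\mu\nu n^2\Delta/\varepsilon)=\Omega(\lambda^2\tau^2\Delta/\varepsilon).
\]

For (\ref{best}), return to the original units. If $\kappa\ge3$, use $\tau\rho+\tau^2L^2/\rho\ge2\tau^{3/2}L$. If $\kappa<3$, then $\rho>mL/4$ and the first bound applies. \QEDB

\subsection{A Counterexample for Every Schedule with a Small Lapped Set}
It remains to prove Theorem 1(b). The schedule is now arbitrary, so we cannot prescribe the iterates. Instead we place a sequence of obstacles in the plane. We time the arrival at each one to coincide with a long absence of $B$, during which descent of the Lagrangian forces a detour of unit length.

Decrease $L$ slightly if necessary, so that $\kappa$ is not an integer and still exceeds the size of some lapped set. Choose $B$ inclusion-maximal among lapped sets with $|B|<\kappa$. Then Lemma 3 applies to $B$. Keep $A,\mu,\alpha,p^t,Q$ as above, and put
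\[
\Lambda^t=\ell^t/\alpha,\qquad\Phi_p(x)=F(x)+\tfrac\mu2\|x-p\|^2.
\]
Smoothness and Jensen's inequality give the first bound below. The second holds because, by (\ref{split}), $\nabla\Phi_{p^t}(\theta^t)$ is the mean over $A$ of $w_i^t-\theta^t+\nabla F(\theta^t)-g_i^t$:
\begin{equation}
M^t\ge\alpha\Phi_{p^t},\qquad\|\nabla\Phi_{p^t}(\theta^t)\|\le2\max_{i\in A}\|w_i^t-\theta^t\|.\label{phi}
\end{equation}

Write points as $(z,b)\in\R^2$. Fix three $C^\infty$ functions:
\begin{itemize}
\item $\varphi\ge0$, supported in $[\frac14,\frac34]$, with $\varphi(\frac12)=1$;
\item $\chi:\R\to[0,1]$, supported in $[-2,2]$, equal to $1$ on $[-1,1]$;
\item $r(z)=\exp(1-\frac1{2-z})$ for $z<2$, and $r(z)=0$ for $z\ge2$.
\end{itemize}
An \emph{obstacle} of width $a\le\frac14$ at the origin consists of
\begin{align*}
\gamma_a(b)&=\mu'\max\{0,\min\{b,2a-b\}\},\\
W_a(z,b)&=\chi(b/R)Q(z)+\varphi_a(b)r(z),
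\end{align*}
where $\varphi_a(b)=c_0a^2\varphi(b/a)$. Put $H_a(b)=-\int_0^b\gamma_a$.

Choose $c_0\le\frac18$ small, $R\ge4$ large, and an \emph{irrational} $\mu'$ with $\mu<\mu'<\min\{2\mu,\mu+c_0\}$. For any $\mu'$-smooth $H$, the Hessian of $H(b)+W_a(z,b)$ equals $\operatorname{diag}(\chi Q'',H'')+\mathcal O(c_0+1/R)$ almost everywhere, uniformly in $a$. So we can fix the constants to make all these functions $\lambda$-smooth, with $\mu'<\lambda$.

A state is \emph{parked} at the obstacle if:
\begin{itemize}
\item[(P1)] every local model has $z<0$ and $b<2a$;
\item[(P2)] every model of $A$ has $b>a$;
\item[(P3)] $\mu(a-\tilde p)<\mu'a$, where $\tilde p$ is the mean of $\min\{b,a\}$ over the models of $B$.
\end{itemize}
These conditions are open. A \emph{free run} is a run with $F(z,b)=H(b)$, where $\gamma:=-H'$ is nonnegative and $\mu'$-Lipschitz.

\hd{Lemma 5}. Consider a free run from a parked state, with $\gamma\le\gamma(a)=\mu'a$ on $[a,\infty)$. The convex hulls of the $z$-coordinates of the models are nested and shrink to a point. The models of $A$ keep $b\ge a$. If $\gamma=\gamma_a$ on $[a,2a]$, then all $b$-coordinates tend to $2a$.

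\noindent\textit{Proof}: In the coordinate $z$, selected clients copy the mean. In a shortest full sweep from a given time, one client keeps its value until the last round. All means copied during that sweep therefore lie in a copy of the hull shrunk by the factor $1-1/m$.

The maps $b\mapsto b\pm\gamma(b)$ are increasing. If the models of $A$ have $b\ge a$ and (P3) holds, then (\ref{split}) gives $\theta_b\ge\alpha(a+\mu'a+\mu\tilde p)\ge a$. So $\tilde p$ does not decrease. A selected client of $A$ moves from $b$ to $b^+$ with
\[
b^+-\gamma(b^+)=\theta_b-\gamma(b)\ge a-\gamma(a),
\]
which gives $b^+\ge a$.

In the last case, write the $b$-coordinates of the models as $2a-x_i$ with $x_i\ge0$. Then $\bar x:=2a-\theta_b$ lies in $[0,(1-\alpha\mu')\max_ix_i]$. A selected client replaces $x_i$ by $\bar x$ if $i\in B$, and by $(\bar x+\mu'x_i)/(1+\mu')$ if $i\in A$. So $\max_ix_i$ contracts by a fixed factor in every full sweep. \QEDB

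\smallskip
The next lemma shows that entering an obstacle has a minimum cost, whatever the schedule.

\hd{Lemma 6}. For each $a$ there is $\zeta>0$, with $b_*:=\sqrt{\zeta/\mu'}\le c_0a/8$, such that the following holds. Consider a free run with $\gamma=\gamma_a$ on $[b_*,a]$, and an interval with $E\le9\zeta$. If the server and all models start the interval with $b\le0$, then they have $b\le c_0a$ at all its times.

\noindent\textit{Proof}: Implied constants depend only on $m$ and $\mu'$. All steps have length $\mathcal O(\sqrt\zeta)$. Suppose $\theta_b$ first exceeds $c_0a/2$ at time $t_1$. Let $t_0$ be the last earlier time with $\theta_b\le c_0a/4$, and let $I=[t_0,t_1)$. For small $\zeta$, (\ref{anchor}) shows that the clients active in $I$ have $b\in[c_0a/8,a]$ at all times of $I$. There $\gamma(b)=\mu'b$.

We claim that $\theta_b$ varies by $\mathcal O(\sqrt\zeta)$ on every subinterval $J\subseteq I$. We use induction on the size of the active set $A'$ of $J$, the empty case being trivial. Let $i\in A'$ and let $t$ be a time of $J$. The stretch between $t$ and the next or previous selection of $i$ in $J$ has fewer active clients. So, by (\ref{anchor}), the $b$-coordinate of $w_i^t$ is $\theta_b^t+\mathcal O(\sqrt\zeta)$. For any two times $s,t$ of $J$, (\ref{server}) now gives
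\[
\theta_b^t-\theta_b^s=\frac{|A'|+\mu'|A'\cap A|}m\,(\theta_b^t-\theta_b^s)+\mathcal O(\sqrt\zeta).
\]
The coefficient takes finitely many values. None equals $1$, since each is either irrational or at most $|B|/m$. This proves the claim.

For small $\zeta$, the claim contradicts $\theta_b^{t_1}-\theta_b^{t_0}>c_0a/4$. Hence $\theta_b\le c_0a/2$ throughout, and (\ref{anchor}) bounds the models. \QEDB

\hd{Lemma 7}. Given $a$ and this $\zeta$, there are $\omega>0$ and $n$ with the following property. Let $F$ be $\lambda$-smooth and equal to $H_a(b)+W_a(z,b)$ on the strip $b_*\le b\le R$. Suppose $n$ consecutive $A$-sweeps start in a state where
\begin{itemize}
\item $\Lambda=-\zeta$, $\theta_z\le0$ and $b_*<\theta_b\le c_0a$;
\item the models of $B$ have $z\in[-2\omega,-\omega]$ and $b\le c_0a$.
\end{itemize}
Then the state is parked at some time during these sweeps, and $\|\nabla f(\theta^t)\|\ge\alpha\mu/2$ at some earlier time $t$ during them.

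\noindent\textit{Proof}: The mean $p$ is constant during the sweeps. On the strip, $\Phi_p=X(b)+Y(z)+\varphi_a(b)r(z)$, where
\[
X=H_a+\tfrac\mu2(b-p_b)^2,\qquad Y=Q+\tfrac\mu2(z-p_z)^2.
\]
Here $Y\ge0$, the sign of $Y'$ is that of $z-p_z$, and $Y'\le2\mu\omega$ for $z\le2$.

By Lemma 1 and (\ref{phi}), the polygonal path of $\theta$ lies in $\{\Phi_p\le-\zeta\}$. It stays in the strip, since $X(b_*)\ge-\zeta/2$ and $X(R)>0$. There $\Phi_p\ge-\mu'a^2$, so by (\ref{energy}) the sweeps have total $E\le\frac32a^2<1$. In particular, every step of $\theta$ is shorter than $\frac12$.

\emph{Critical points.} Consider a critical point $(z,b)$ of $\Phi_p$ in the strip, with $\Phi_p\le-\zeta$. Suppose $b\le a$. The function $X$ is concave on $[0,a]$, with $X(0)\ge0$ and $X(b)\le-\zeta$. So $X'(b)\le-\zeta/a$, and therefore $\varphi_a'(b)r(z)\ge\zeta/a$. This forces $\varphi_a(b)>0$ and $z<2$. Then $Y'(z)=-\varphi_a(b)r'(z)>0$, which gives $z>p_z\ge-1$ if $\omega\le\frac12$. On the compact set
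\[
\{(z,b)\in[-1,2]\times[0,a]:\varphi_a'(b)r(z)\ge\zeta/a\},
\]
the function $-\varphi_a(b)r'(z)$ has a positive lower bound. Choosing $\omega$ with $2\mu\omega$ below that bound excludes this case.

So $b>a$, where $\varphi_a$ vanishes. Then $z=p_z$ and $X'(b)=0$. Since $X'>0$ on $[2a,R]$ and $X$ is strictly convex on $[a,2a]$, we obtain
\begin{equation}
z<0,\qquad a<b<2a,\qquad X'(a)<0.\label{crit}
\end{equation}
The last inequality is (P3), because $\tilde p=p_b$.

\emph{Parking.} Consider the pairs $(x,p)$ with $x$ in the strip, $p_z\in[-2\omega,-\omega]$, $p_b\le c_0a$ and $\Phi_p(x)\le-\zeta$. They form a compact set that does not depend on $F$ outside the strip. So there is $\xi>0$ such that, for these pairs, $\|\nabla\Phi_p(x)\|\le2\xi$ implies (\ref{crit}) at all points within distance $\xi$ of $x$. Take $n\ge K^2/\xi^2$, with $K$ from Lemma 3. Some sweep has $E\le1/n$. At its end, all models of $A$ are within $\xi$ of $\theta$. By (\ref{phi}), the state is then parked and $\theta_b>a$.

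\emph{The detour.} Before this time the path crosses the line $b=a/2$. For $z\le1$,
\[
\Phi_p(z,\tfrac a2)\ge-\tfrac{(\mu'-\mu)a^2}8-\tfrac{\mu c_0a^2}2+c_0a^2>0,
\]
so the crossing has $z>1$. The path starts at $z\le0$ and its steps are shorter than $\frac12$. Hence an earlier iterate has $z\in[\frac12,1]$. There $\partial_zF=-\mu z+\varphi_a(b)r'(z)\le-\mu/2$. \QEDB

\hd{Proof of Theorem 1(b)}. Let $a_j=2^{-j-2}$. We choose positions $(z_j,b_j)$ with $b_{j+1}>b_j+4R$, and slopes $s_j\in[0,\mu'a_j]$ for $j\ge1$. They define
\[
F_j(z,b)=-\int_0^b\gamma+\sum_{l=0}^jW_{a_l}(z-z_l,b-b_l).
\]
Here $\gamma$ is the maximum of the functions $\gamma_{a_l}(\cdot-b_l)$, $l\le j$, raised to at least $s_l$ on $[b_{l-1}+a_{l-1},b_l+a_l]$ for $1\le l\le j$. It is $\mu'$-Lipschitz, and the terms $W_{a_l}$ have disjoint supports. So $F_j$ is $\lambda$-smooth.

The induction hypothesis is that the run under $F_j$ is parked at obstacle $j$ at some time $T$, and has $\|\nabla f(\theta^t)\|>\alpha\mu/4$ at $j$ times $t_1<\dots<t_j\le T$. These times will be kept at all later stages. For $j=0$, put the obstacle at the origin and start all models at $(-1,\frac32a_0)$.

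\emph{Placing the next obstacle.} The function $W_a$ and its gradient vanish on $\{z\le0,\ b\ge a\}$. By Lemma 5 and uniqueness in (\ref{client}), the run under $F_j$ is a free run after time $T$. All models converge to a point $(z_\infty,b_j+2a_j)$.

Let $a=a_{j+1}$, and take $\zeta,\omega,n$ from Lemmas 6 and 7. Set $z_{j+1}=z_\infty+\frac32\omega$. Let $b_{j+1}$ exceed $b_j$ and all $b$-coordinates of this bounded run by more than $4R$. From now on, use coordinates centered at the new obstacle. For $s=s_{j+1}\in[0,\mu'b_*]$, add a constant to $F_{j+1}$ so that it equals $H_a+W_a$ for $b\ge b_*$. The constant is continuous in $s$ and does not affect the iterates. Write $H$ for $F_{j+1}$ without the terms $W_{a_l}$.

Consider the auxiliary run that uses $F_{j+1}$ up to time $T$ and is the free run with $H$ afterwards. For $s=0$ it is the old run, and $\Lambda^t\downarrow0$. So there is $T'\ge T$ at which $\Lambda<\zeta$ and all models have $z\in(-2\omega,-\omega)$. Up to $T'$, the server and all models have $b<-2R$.

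Over a finite horizon the run depends continuously on $s$, because $w\mapsto w+\nabla F(w)$ has a uniformly Lipschitz inverse. Choose $\bar s\in(0,\mu'b_*]$ so that these strict inequalities, and those of the induction hypothesis, hold for all $s\le\bar s$. Require also $\bar s(b_{j+1}-b_j)\le2^{-j}$.

Let $s\le\bar s$. As long as $\Lambda^t\ge-\zeta$, (\ref{energy}) gives $E([T',t))\le9\zeta$. By Lemmas 5 and 6, the server and all models then keep $z\in[-2\omega,-\omega]$ and $b\le c_0a$. Also by Lemma 5, the models of $A$ stay at or beyond the peak of $\gamma$ at obstacle $j$. So from time $T$ on, all terms $W_{a_l}$ vanish at these models, together with their gradients. The auxiliary run is therefore the true run under $F_{j+1}$, with the same $\Lambda^t$, for as long as $\Lambda^t\ge-\zeta$.

\emph{Timing the arrival.} For $s=\bar s$, the auxiliary run eventually has $\Lambda^t<-\zeta$. Otherwise the models of $A$ would remain where $\gamma\ge\bar s$. Lemma 2(iii) with $v=(0,-1)$ would give $\alpha\bar s\le\frac43\sqrt E$ in every later full sweep, contradicting (\ref{energy}).

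Since $B$ is lapped, there are $n$ consecutive $A$-sweeps that start at a still later time $T''$. We have $\Lambda^{T''}\ge0$ for $s=0$ and $\Lambda^{T''}<-\zeta$ for $s=\bar s$. By continuity, some $s_{j+1}\in(0,\bar s)$ gives $\Lambda^{T''}=-\zeta$. At that time $H(\theta_b)\le-\zeta$ by Lemma 1. As $H$ is nonincreasing and $H(b_*)=-\zeta/2$, we get $\theta_b>b_*$. Lemma 7 now supplies the time $t_{j+1}$ and a later parked state. This completes the induction.

\emph{The limit.} Drop the additive constants. On each bounded set, the functions $F_j$ eventually coincide, so they converge to a $\lambda$-smooth function $F$. It is bounded below, since $\int\gamma\le\sum_j(\mu'a_j^2+2^{-j})<\infty$ and the disjointly supported terms $W_{a_l}$ are at least $-4\mu$. Every finite part of the run under $F$ is also the run under $F_j$ for large $j$. Hence $\|\nabla f(\theta^{t_l})\|>\alpha\mu/4$ for every $l$. \QEDB

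\begin{thebibliography}{99}
\bibitem{gong} Y. Gong, Y. Li, and N. M. Freris, ``FedADMM: A robust federated deep learning framework with adaptivity to system heterogeneity,'' in \emph{Proc. IEEE ICDE}, 2022. arXiv:2204.03529.
\bibitem{hong} M. Hong, Z.-Q. Luo, and M. Razaviyayn, ``Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{themelis} A. Themelis and P. Patrinos, ``Douglas--Rachford splitting and ADMM for nonconvex optimization: Tight convergence results,'' \emph{SIAM J. Optim.}, vol. 30, 2020.
\bibitem{feddr} Q. Tran-Dinh, N. H. Pham, D. T. Phan, and L. M. Nguyen, ``FedDR -- Randomized Douglas--Rachford splitting algorithms for nonconvex federated composite optimization,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{wang} H. Wang, S. Marella, and J. Anderson, ``FedADMM: A federated primal-dual algorithm allowing partial participation,'' arXiv:2203.15104, 2022.
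\bibitem{zhou} S. Zhou and G. Y. Li, ``Federated learning via inexact ADMM,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 45, 2023. arXiv:2204.10607.
\bibitem{inertial} H. Li, Q. Wang, X. Yan, C. Yan, and D. Han, ``A multi-step inertial ADMM algorithm for federated learning,'' arXiv:2610.24536, 2026.
\bibitem{dave} K. Mishchenko, F. Iutzeler, and J. Malick, ``A distributed flexible delay-tolerant proximal gradient algorithm,'' \emph{SIAM J. Optim.}, vol. 30, 2020.
\bibitem{bt} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice-Hall, 1989.
\bibitem{tb} P. Tseng and D. P. Bertsekas, ``Relaxation methods for problems with strictly convex separable costs and linear constraints,'' \emph{Math. Program.}, vol. 38, 1987.
\bibitem{powell} M. J. D. Powell, ``On search directions for minimization algorithms,'' \emph{Math. Program.}, vol. 4, 1973.
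\bibitem{cgt} C. Cartis, N. I. M. Gould, and Ph. L. Toint, ``On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems,'' \emph{SIAM J. Optim.}, vol. 20, 2010.
\end{thebibliography}

\end{document}
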